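# The exact number of multipliers in constraint qualification-free optimality criteria for linear second-order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimality in linear second-order cone programming (SOCP) can be certified without constraint qualifications by using several levels of multipliers. We determine how many of these multipliers must be nonzero in the worst case. Consider problems with $n$ variables and $m$ cone constraints of arbitrary dimensions, and let $\nu=\min\{m,n\}$. For the explicit criterion of Kostyukova and Tchemisova, the answer is exactly $\nu(\nu+3)/2-\lfloor \max\{2\nu-n,0\}^2/4\rfloor$ vectors. Their paper also states a lexicographic criterion with one scalar multiplier per constraint. We show that this statement fails for a problem with two variables and two constraints, and that it is NP-hard to decide whether its conditions can be met at a given optimal solution. For SOCP, the criterion becomes correct if constraints may be reused, and it then needs exactly $\nu+\lfloor\nu^2/4\rfloor$ nonzero scalars in the worst case.

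**Keywords:** Second-order cone programming; Optimality conditions; Facial reduction; Lexicographic multipliers; Carathéodory's theorem

**AMS Classification 2010:** 90C25; 90C46; 90C22; 52A35

## 1. Introduction

A linear second-order cone programming (SOCP) problem asks for the maximum of a linear function when finitely many affine maps are required to take values in Lorentz cones [1]. Under a constraint qualification (CQ), every optimal solution has Karush–Kuhn–Tucker (KKT) multipliers. These can be chosen sparse: with $n$ variables and $m$ constraints, Carathéodory's theorem leaves at most $\nu=\min\{m,n\}$ nonzero multiplier vectors.

Without a CQ, KKT multipliers may fail to exist. Facial reduction [2] and extended duals [3–5] replace them by several *levels* of multipliers. For SOCP, Hu [6] has recently obtained an exact dual of polynomial size that uses Lorentz cones only. Multipliers with several levels also arise from lexicographic separation [7, 8].

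Kostyukova and Tchemisova [9] formulated CQ-free criteria of both kinds for SOCP. Their Criterion 2 is explicit and uses an array of vectors $\pi(k,i)$, one for each level $k$ and active constraint $i$. Their Criterion 3, presented as a specialization of a result of Gorokhovik [8], is implicit but uses only one scalar per constraint. The comparison raises the question of how much of the array is really needed.

The number of levels is well understood. Lourenço, Muramatsu and Tsuchiya [10] showed that one reduction step per Lorentz cone suffices to restore strong duality, and they extended a worst-case instance of Tunçel [11] to products of cones. Together with Helly's theorem, the procedure of [9] gives a triangular array with at most $\nu(\nu+3)/2$ nonzero vectors. Lower bounds on the number of levels, however, force only linearly many nonzero vectors. We know of no earlier determination of the total number.

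In this paper, we find that number for all $m$ and $n$, with the dimensions of the cones unrestricted. Writing $a_+=\max\{a,0\}$, we prove that Criterion 2 needs exactly
$$
\Pi(m,n):=\frac{\nu(\nu+3)}{2}-\left\lfloor\frac{(2\nu-n)_+^2}{4}\right\rfloor \tag{1}
$$
nonzero vectors in the worst case. Thus about half of the triangle can always be removed if $n\le m$, whereas all of it may be needed if $n\ge 2m-1$.

We also show that Criterion 3, as stated in [9], is not a necessary condition for optimality. After constraints are allowed to appear at several levels, it becomes necessary and sufficient for SOCP, and it needs exactly
$$
\Lambda(m,n):=\nu+\lfloor \nu^2/4\rfloor \tag{2}
$$
nonzero scalars in the worst case.

Several ingredients are classical. The use of Helly's theorem to discard constraints goes back at least to Levin [12]. Section 3 enlarges a cone step by step, as in the conic expansion of Luo, Sturm and Zhang [13], and its counting is suggested by the Gallai-type relation between matchings and covers in matroid parity [14]. Our extremal problems are chains of constraints, like those in [10, 11], with the additional property that many earlier constraints must reappear at each level.

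Section 2 contains the definitions. Sections 3 and 4 prove the upper and lower bounds in (1). Section 5 gives two examples, the second of which is the counterexample to Criterion 3. Section 6 proves (2) and the NP-hardness result, and section 7 concludes.

## 2. Statement of the problem and basic notions

We follow the notation of [9] and consider the problem
$$
\textbf{SOCP}:\qquad \max\ b^\top x\quad\text{s.t.}\quad z(i,x):=A_ix+c(i)\in\mathcal{SOC}(i),\quad i\in I=\{1,\dots,m\},
$$
where $x\in\mathbb R^n$ and $\mathcal{SOC}(i)=\{(z_0,z_*)\in\mathbb R\times\mathbb R^{m_i}:\|z_*\|\le z_0\}$. Put
$$
f_0(x)=-b^\top x,\qquad f_i(x)=\|z_*(i,x)\|-z_0(i,x),\quad i\in I. \tag{3}
$$
For a feasible $x^0$, let $I_a(x^0)=\{i\in I:f_i(x^0)=0\}$.

The cone $\mathcal{SOC}(i)$ is self-dual and is preserved by $\mathcal R_i=\operatorname{diag}(1,-1,\dots,-1)$. We need two further standard facts (see [1]).

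**(F1)** Let $p,z\in\mathcal{SOC}(i)$, $p\ne\mathbf 0$ and $p^\top z=0$. If $p$ is an interior point, then $z=\mathbf 0$. If $p$ is a boundary point, then $p^\top\mathcal R_ip=0$ and $z\in\mathbb R_+\mathcal R_ip$.

**(F2)** The sum of two linearly independent vectors of $\mathcal{SOC}(i)$ is an interior point.

**Definition 1.** A *vector certificate* for a feasible point $x^0$ is a family $\pi(k,i)\in\mathbb R^{m_i+1}$, $k=0,\dots,k_0$, $i\in I$, such that
$$
\sum_{i\in I}A_i^\top\pi(k,i)=\mathbf 0\quad(k<k_0),\qquad \sum_{i\in I}A_i^\top\pi(k_0,i)=-b, \tag{4}
$$
$$
z(i,x^0)^\top\pi(k,i)=0\quad\text{for all }k,i, \tag{5}
$$
and the following *Condition (A)* holds. If $\pi(k,i)\ne\mathbf 0$ for some $k$, and $q_i$ is the least such $k$, then
$$
\pi(q_i,i)\in\mathcal{SOC}(i),\qquad \pi(k,i)^\top\mathcal R_i\pi(q_i,i)\ge0\quad(k>q_i).
$$
The *size* of the certificate is the number of nonzero vectors $\pi(k,i)$.

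By (F1), all multipliers of inactive constraints vanish. Criterion 2 can therefore be stated as follows.

**Theorem 1** ([9, Theorem 4]). *A feasible point $x^0$ is optimal if and only if it has a vector certificate with $k_0\le|I_a(x^0)|$.*

**Definition 2.** A *scalar certificate* for a feasible point $x^0$ is a family of numbers $\lambda(k,i)\ge0$, $k=0,\dots,s$, $i\in I$, with $\lambda(k,i)f_i(x^0)=0$, such that the functions and sets
$$
g_k=\sum_{i\in I}\lambda(k,i)f_i,\qquad Q_0=\mathbb R^n,\qquad Q_{k+1}=\{x\in Q_k:g_k(x)=0\}
$$
satisfy
$$
g_k\ge0\ \text{ on }Q_k\quad(k<s),\qquad f_0+g_s\ge f_0(x^0)\ \text{ on }Q_s. \tag{6}
$$
Its *size* is the number of nonzero $\lambda(k,i)$. It is *simple* if, for each $i$, at most one $\lambda(k,i)$ is nonzero.

A scalar certificate proves optimality. Indeed, a feasible $x$ has $g_k(x)\le0$ for all $k$, so it lies in every $Q_k$, $k\le s$, and (6) gives $f_0(x)\ge f_0(x^0)$.

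Criterion 3 [9, Theorem 5] asserts that every optimal solution has a simple scalar certificate with $s\le|I_a(x^0)|$, whose levels are described by an ordered partition of $I$. We read the range "$k=0,2,\dots,s-1$" printed there as $k=0,1,\dots,s-1$. Our claims concern this statement; we have not compared it with the original wording in [8].

**Lemma 1** (cf. [12]). *An optimal solution $x^0$ remains optimal when all but a suitable set of $\nu$ constraints are deleted.*

**Proof.** The convex sets $\{x:b^\top x>b^\top x^0\}$ and $\{x:f_i(x)\le0\}$, $i\in I$, have no common point. By Helly's theorem, some $n+1$ or fewer of them have no common point. The first set is among these, because the others contain $x^0$. ∎

## 3. An upper bound on the number of vector multipliers

Fix an optimal solution $x^0$. For $i\in I$ and $p\in N_i\setminus\{\mathbf 0\}$, define
$$
\begin{aligned}
N_i&=\{y\in\mathcal{SOC}(i):y^\top z(i,x^0)=0\},\\
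Y_i(p)&=\{y:y^\top z(i,x^0)=0,\ y^\top\mathcal R_ip\ge0\},\\
T_i(p)&=\{y:y^\top\mathcal R_ip=0\}.
\end{aligned}
$$
Relation (5) and Condition (A) say that the first nonzero multiplier $p$ of constraint $i$ lies in $N_i$ and that all later ones lie in $Y_i(p)$.

Self-duality gives $N_i\subset Y_i(p)$. If $p$ is a boundary point of $\mathcal{SOC}(i)$, then
$$
p\in T_i(p),\qquad Y_i(p)=T_i(p)+N_i. \tag{7}
$$
To see this, note that $z(i,x^0)$ is a multiple of $\mathcal R_ip$ by (F1). If it is nonzero, then $Y_i(p)=T_i(p)$. If it is zero, then $Y_i(p)=T_i(p)+\mathbb R_+\mathcal R_ip$ and $\mathcal R_ip\in N_i$.

We will build a certificate level by level. Let $J\subset I$ be the set of constraints used so far, and let $p_i\in N_i\setminus\{\mathbf 0\}$, $i\in J$, be their first nonzero multipliers. Put
$$
Y_i=\begin{cases}Y_i(p_i),&i\in J,\\ N_i,&i\notin J,\end{cases}\qquad G=\sum_{i\in I}A_i^\top Y_i,\qquad W=G\cap(-G).
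$$
Then $G$ is a convex cone and $W$ is a subspace. We will repeatedly use the following property:
$$
\text{if a sum of vectors of }G\text{ lies in }W,\text{ then every term lies in }W. \tag{8}
$$
It holds because the negative of one term equals the sum of the other terms minus the total.

**Proposition 1.** *Suppose that $A_i^\top p_i\in W$ for all $i\in J$ and that $-b\notin G$. Then there exist $i\notin J$, a nonzero $p\in N_i$ on the boundary of $\mathcal{SOC}(i)$, and $y\in T_i(p)$ such that*

*(a) $A_i^\top p\in W$ and $A_i^\top y\notin W$;*

*(b) every $p'\in N_i$ with $A_i^\top p'\in W$ is a nonnegative multiple of $p$.*

**Proof.** Take any vector certificate $\pi$, which exists by Theorem 1. Since $-b\notin G$, there is a pair $(k,i)$ with
$$
A_i^\top\pi(k,i)\notin G. \tag{9}
$$
Choose such a pair with $k$ minimal. Then $\pi(k,i)\notin N_i$, so $q_i<k$. Put $p=\pi(q_i,i)$. Level $q_i$ sums to zero and all its terms lie in $G$. Hence $A_i^\top p\in W$ by (8).

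Suppose that some $\bar p\in N_i\cap\operatorname{int}\mathcal{SOC}(i)$ satisfies $A_i^\top\bar p\in W$. Then $N_i=\mathcal{SOC}(i)$ by (F1), and for large $\theta$,
$$
A_i^\top\pi(k,i)=A_i^\top\big(\pi(k,i)+\theta\bar p\big)-\theta A_i^\top\bar p\in G,
$$
contrary to (9). So no such $\bar p$ exists. In particular, $p$ is a boundary point, and (b) follows from (F2).

We have $\pi(k,i)\in Y_i(p)$. By (7) and (9), some $y\in T_i(p)$ satisfies $A_i^\top y\notin G$, which proves (a).

Finally, if $i\in J$, then $p_i$ is a positive multiple of $p$ by (b). This gives $\pi(k,i)\in Y_i$, again contrary to (9). ∎

Carathéodory's theorem spends one constraint per dimension. The next proposition records the saving obtained when some constraints supply two dimensions each.

**Proposition 2.** *Let $B\subset J$, $|B|=\mu$, and let $L_i\subset Y_i$, $i\in B$, be subspaces such that $M=\sum_{i\in B}A_i^\top L_i$ has dimension $2\mu$. Then every $g\in G$ can be written as $\sum_iA_i^\top y_i$ with $y_i\in Y_i$, where the number of nonzero $y_i$ is at most*
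$$
n-\mu\ \text{ in general},\qquad \dim W-\mu\ \text{ if }g\in W,\qquad \mu\ \text{ if }g\in M.
$$

**Proof.** The last case is immediate. In the first two cases, put $V=\mathbb R^n$ and $V=W$, respectively. Then $M\subset V$, and by (8) all terms of any representation of $g$ lie in $V$.

Apply Carathéodory's theorem for cones in $V/M$. It expresses $g$ as a nonnegative combination of at most $\dim V-2\mu$ of these terms, plus a vector of $M$. That vector requires only the $\mu$ constraints in $B$. ∎

**Theorem 2.** *Every optimal solution $x^0$ of* (**SOCP**) *has a vector certificate of size at most $\Pi(m,n)$ with $k_0\le\min\{n,|I_a(x^0)|\}$.*

**Proof.** A certificate for a subproblem extends to the whole problem by zero vectors. By Lemma 1, we may therefore assume $m\le n$. Put $e=n-m$, and start with $J=B=\emptyset$ and $M=\{\mathbf 0\}$.

*Iteration # $k$ ($k\ge0$).* Let $G_k$ and $W_k$ be the current $G$ and $W$, and let $\mu_k=|B|$. If $-b\in G_k$, set $k_0=k$ and go to the Final Step.

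Otherwise, take $i,p,y$ from Proposition 1 and call $i$ the *pivot*. Write $-A_i^\top p=\sum_lA_l^\top y_l$, with $y_l\in Y_l$ and as few nonzero $y_l$ as possible. Set
$$
\pi(k,i)=p+y_i,\qquad \pi(k,l)=y_l\quad(l\ne i).
$$
This level sums to zero, so all its terms lie in $W_k$ by (8). By Proposition 1(b), $\pi(k,i)$ is a positive multiple of $p$.

Add to $J$ every $l\notin J$ with $\pi(k,l)\ne\mathbf 0$, and put $p_l=\pi(k,l)$ for these indices. No cone $Y_l$ shrinks, so $A_l^\top p_l\in W_{k+1}$ for all $l\in J$. The new cone $Y_i$ contains the subspace $T_i(p)$. Hence $A_i^\top y\in W_{k+1}$ and
$$
\dim W_{k+1}\ge\dim W_k+1. \tag{10}
$$

The iteration is of *type I* if $A_i^\top p\notin M$. In this case, add $i$ to $B$, with $L_i=\operatorname{span}\{p,y\}$. The dimension of $M$ grows by two, because the old $M$ and $A_i^\top p$ lie in $W_k$, while $A_i^\top y$ does not. Otherwise, the iteration is of *type II*, and $B$ is unchanged.

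*Final Step.* The pivots are distinct active indices, so this step is reached with $k_0\le|I_a(x^0)|\le m\le n$. Let $\pi(k_0,i)$, $i\in I$, be a shortest representation of $-b\in G_{k_0}$. By construction, the resulting family is a vector certificate.

*Counting.* Put $\rho_k=m-k_0+k-\mu_k$. For $k<k_0$, level $k$ uses no later pivot, so it has at most
$$
m-(k_0-1-k)=1+\rho_k+\mu_k
$$
nonzero vectors. By (10), $\dim W_k\le n-k_0+k$. Proposition 2 therefore also bounds this number by $1+\dim W_k-\mu_k\le1+\rho_k+e$.

Write $\mu=\mu_{k_0}$ and $\rho=\rho_{k_0}=m-\mu$. Using the other two cases of Proposition 2 as well, we obtain the following bounds.

| Level | Number of nonzero vectors |
|---|---|
| type I | at most $1+\rho_k+\min\{\mu_k,e\}$ |
| type II | at most $1+\mu_k$ |
| final | at most $\min\{m,n-\mu\}=\rho+\min\{\mu,e\}$ |

An iteration of type I increases $\mu_k$ by one and leaves $\rho_k$ fixed, so it increases the product $\mu_k\rho_k$ by $\rho_k$. An iteration of type II increases $\rho_k$ by one, so it increases the product by $\mu_k$. Since $\mu_0=0$ and $k_0\le m$, the size is at most
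$$
m+\mu\rho+\rho+\sum_{t=1}^{\mu}\min\{t,e\}
=\frac{m(m+3)}2-\frac{a(a+1)}2-\frac{\rho(\rho-1)}2,
$$
where $a=(\mu-e)_+$. Now
$$
\frac{a(a+1)}2+\frac{\rho(\rho-1)}2=\frac{(a+\rho)^2+(a-\rho+1)^2-1}{4}.
$$
This number is an integer, so it is at least $\lfloor(a+\rho)^2/4\rfloor$. Since $a+\rho\ge(m-e)_+=(2m-n)_+$, the size is at most $\Pi(m,n)$. ∎

## 4. A matching lower bound

Let $m\le n\le 2m-1$ and $e=n-m$. We construct a problem in which constraints $1,\dots,j$ force the first $d_j$ variables to vanish.

If $e=0$, put $d_j=j$. If $e\ge1$, put
$$
d_1=2,\qquad d_j=\min\{2j-1,\,j+e\}\quad(2\le j\le m).
$$
Let $H=\{j:3\le j\le e+1\}$. Then $d_m=n$. For $2\le j\le m$, the difference $d_j-d_{j-1}$ equals $2$ if $j\in H$ and $1$ otherwise.

With positive parameters $\eta_j$ and $\varepsilon$ to be chosen below, define the following functions of $x$:
$$
t_1=(x_1,\dots,x_{d_1}),\qquad t_j=x_{d_j}\quad(2\le j\le m),\qquad w_1=0,
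$$
$$
w_j=\begin{cases}-x_{d_j-1},&j\in H,\\[2pt] \sum_{a=1}^{d_{j-1}}\eta_j^{\,a}x_a,&j\notin H,\end{cases}\qquad(2\le j\le m+1),
$$
$$
u_j=\begin{cases}\sum_{a=1}^{d_{j+2}-1}\varepsilon^ax_a,&j+2\in H,\\[2pt] 1,&j+2\notin H,\end{cases}\qquad(1\le j\le m).
$$
Consider the problem
$$
\mathbf P(m,n):\qquad\max\ w_{m+1}\quad\text{s.t.}\quad z(j,x)=(u_j+w_j,\ u_j-w_j,\ 2t_j)\in\mathcal{SOC}(j),\quad j\in I.
$$
Constraint $j$ means $u_j\ge0$, $w_j\ge0$ and $\|t_j\|^2\le u_jw_j$.

The point $x^0=\mathbf 0$ is feasible, and it is the only feasible point. Indeed, the first constraint gives $t_1=\mathbf 0$. Suppose that $x_a=0$ for all $a\le d_{j-1}$. If $j\notin H$, then $w_j=0$. If $j\in H$, then $w_j\ge0$ and $u_{j-2}\ge0$ give $x_{d_j-1}=0$, so again $w_j=0$. In both cases $x_{d_j}=0$. Thus $x^0$ is optimal.

We now choose the parameters. Let $j=2,\dots,m+1$ in turn, and consider each set $S\subset\{1,\dots,j-1\}$ with $2|S|<d_{j-1}$. The system
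$$
w_l=0,\quad t_l=0\qquad(l\in S) \tag{11}
$$
has at most $2|S|$ nontrivial homogeneous linear equations, all in the variables $x_1,\dots,x_{d_{j-1}}$. Fix a nonzero solution in these variables whose first nonzero coordinate is positive. Extend it to $\xi(j,S)\in\mathbb R^n$ by zeros, except that coordinate $d_j-1$ is set to $-1$ if $j\in H$.

The vectors $\xi(j,S)$ depend only on the parameters $\eta_l$ with $l<j$. Hence, for $j\notin H$, we can choose a rational $\eta_j>0$ so small that
$$
w_j(\xi(j,S))>0\quad\text{for all these }S. \tag{12}
$$
For $j\in H$, inequality (12) holds by construction.

After all $\eta_j$ have been fixed, choose a rational $\varepsilon>0$ so small that
$$
u_l(\xi(j,S))\ge0\quad\text{for all }l,j,S. \tag{13}
$$
This is possible because each of these finitely many values is a polynomial in $\varepsilon$ that either vanishes identically or has a positive lowest coefficient.

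For a multiplier $\pi=(\pi_0,\pi_1,\pi_2)$ of constraint $j$, write
$$
\pi^\top z(j,x)=\alpha w_j+\beta u_j+\gamma^\top t_j,\qquad \alpha=\pi_0-\pi_1,\quad\beta=\pi_0+\pi_1,\quad\gamma=2\pi_2.
$$
Then
$$
\pi\in\mathcal{SOC}(j)\iff\alpha\ge0,\quad\beta\ge0,\quad\|\gamma\|^2\le4\alpha\beta. \tag{14}
$$
Relation (5) requires $\beta=0$ whenever $u_j\equiv1$. By (4) and (5), each level of a certificate gives an identity
$$
\sum_{l=1}^m\big(\alpha_lw_l+\beta_lu_l+\gamma_l^\top t_l\big)+\alpha_{m+1}w_{m+1}\equiv0, \tag{15}
$$
where $\alpha_{m+1}=1$ at level $k_0$ and $\alpha_{m+1}=0$ at all earlier levels. Put $q_{m+1}=k_0$.

**Proposition 3.** *Every vector certificate for $x^0$ in $\mathbf P(m,n)$ uses all constraints and satisfies $q_1<q_2<\dots<q_{m+1}$. Moreover, $\beta_l\ge0$ for every $l$ at every level.*

**Proof.** We use downward induction on $j$, starting from $j=m+1$. Assume that $q_j,\dots,q_{m+1}$ exist and are strictly increasing. Consider (15) at level $q_j$, where all terms with index greater than $j$ vanish.

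First let $j\le m$. If $u_j$ is not constant, then it contains $x_{d_{j+2}-1}$, which occurs nowhere else in this identity. Thus $\beta_j=0$ in any case. Since $\pi(q_j,j)$ is a nonzero vector of the cone, (14) gives
$$
\alpha_j>0,\qquad\beta_j=0,\qquad\gamma_j=0. \tag{16}
$$
For $j=m+1$, we have $\alpha_j=1$.

Now let $j\ge2$. If $u_{j-1}$ is not constant, then it contains $x_{d_j+1}$, which occurs in no other remaining term. Hence $\beta_{j-1}=0$. We claim that $\gamma_{j-1}\ne0$.

- If $j\notin H$, then $x_{d_{j-1}}$ occurs among the remaining terms only in $w_j$ and $t_{j-1}$. The claim follows from $\alpha_j>0$.
- If $j\in H$, then $x_{d_j-1}$ occurs only in $w_j$ and $u_{j-2}$, so $\beta_{j-2}>0$. The variable $x_{d_{j-1}}$ occurs only in $u_{j-2}$ and $t_{j-1}$, and the claim follows again.

By (14), $\pi(q_j,j-1)\notin\mathcal{SOC}(j-1)$. Condition (A) therefore implies that $q_{j-1}$ exists and is less than $q_j$. This completes the induction.

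By (16), each $\pi(q_l,l)$ is a positive multiple of $(1,-1,\mathbf 0)$. The inequalities in Condition (A) then read $\beta_l\ge0$. ∎

**Theorem 3.** *For all $m,n\ge1$, there is a problem* (**SOCP**) *with $n$ variables, $m$ constraints, rational data and cones of dimension at most four, and an optimal solution of it, for which every vector certificate has size at least $\Pi(m,n)$. This holds for any number of levels.*

**Proof.** Adding unused variables or constant inactive constraints does not change the least size of a certificate. Also, $\Pi(m,n)=\Pi(n,n)$ for $m\ge n$, and $\Pi(m,n)=\Pi(m,2m-1)$ for $n\ge2m-1$. It suffices, therefore, to treat $\mathbf P(m,n)$ with $m\le n\le2m-1$.

Fix a certificate and an index $j$ with $2\le j\le m+1$. Let
$$
S=\{l<j:\pi(q_j,l)\ne\mathbf 0\}.
$$
By Proposition 3 and (16), identity (15) at level $q_j$ is
$$
\alpha_jw_j+\sum_{l\in S}\big(\alpha_lw_l+\beta_lu_l+\gamma_l^\top t_l\big)\equiv0,\qquad\alpha_j>0,\quad\beta_l\ge0.
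$$
If $2|S|<d_{j-1}$, then (11)–(13) show that the left side is positive at $\xi(j,S)$, a contradiction. Hence $|S|\ge\lceil d_{j-1}/2\rceil$.

The levels $q_j$ are distinct. Counting also the $m$ vectors $\pi(q_j,j)$, we find that the size is at least
$$
m+\sum_{j=1}^m\left\lceil\frac{d_j}2\right\rceil
=m+\sum_{j=1}^m\left(j-\left\lfloor\frac{(j-e)_+}2\right\rfloor\right)
=\frac{m(m+3)}2-\left\lfloor\frac{(m-e)^2}4\right\rfloor.
$$
Since $m-e=2m-n$, this equals $\Pi(m,n)$. ∎

### 4.1. A short discussion

Theorems 2 and 3 together give the worst-case size in Criterion 2. For $m\ge n$, it equals
$$
n+\lfloor(n+1)^2/4\rfloor,
$$
compared with at most $n$ when KKT multipliers exist. For $m=4$ and $n=1,\dots,7$, the values are $2,4,7,10,12,13,14$.

The exact dual of Liu and Pataki [5] leads to certificates in which Condition (A) is replaced by
$$
\pi(k,i)\in\big(\mathcal{SOC}(i)\cap\pi(0,i)^\perp\cap\dots\cap\pi(k-1,i)^\perp\big)^*, \tag{17}
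$$
where $*$ denotes the dual cone. By (F1), Condition (A) implies (17), so Theorem 2 applies to these certificates too.

If $n\le m+1$, then $H=\emptyset$ in our construction, and every $\beta_l$ vanishes by (5). The lower bound then uses only that the first nonzero multiplier of each constraint lies in its cone, which (17) also requires. Hence *for $n\le m+1$, the number $\Pi(m,n)$ is also the exact worst case for certificates satisfying (4), (5) and (17).* For larger $n$, we do not claim this; Example 1 shows that the two conditions can lead to different sizes.

## 5. Examples

**Example 1.** Here is a simplified version of $\mathbf P(3,5)$. Use constraints of the form in section 4, with
$$
\begin{aligned}
(w_1,u_1,t_1)&=(0,\ x_3+x_4,\ (x_1,x_2)),\\
(w_2,u_2,t_2)&=(x_1,\ 1,\ x_3),\\
(w_3,u_3,t_3)&=(-x_4,\ 1,\ x_5),
\end{aligned}
$$
and maximize $w_4=x_2+x_3+x_5$. The only feasible point is $\mathbf 0$. The four identities
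$$
w_1=0,\qquad w_2-x_1=0,\qquad w_3+u_1-t_2=0,\qquad w_4-x_2-t_2-t_3=0,
$$
in which $x_1$ and $x_2$ come from $t_1$, describe a certificate of size $1+2+3+3=9$.

No smaller certificate exists. Comparing coefficients as in Proposition 3 gives $q_1<q_2<q_3<k_0$ and $\beta_1\ge0$. Level $q_2$ needs constraint 1 to cancel $x_1$. Level $q_3$ needs constraint 1 to cancel $x_4$, and then constraint 2 to cancel $x_3$. The last level needs constraints 1 and 3 because of $x_2$ and $x_5$. It also needs constraint 2, because the coefficient of $x_3$ is $1+\beta_1+\gamma_2$.

Under (17), the last identity can be replaced by $w_4-x_2-u_1-w_3-t_3=0$, which gives size 8.

**Example 2.** Let $n=m=2$, $b=(1,1)^\top$, and
$$
z(1,x)=(1-x_1,\ 1,\ x_2),\qquad z(2,x)=(1+x_1,\ 1,\ x_2).
$$
Here and below, put $h(t)=\sqrt{1+t^2}-1$. This function is smooth, is positive for $t\ne0$, and satisfies $h(0)=h'(0)=0$. The functions (3) are
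$$
f_0=-x_1-x_2,\qquad f_1=h(x_2)+x_1,\qquad f_2=h(x_2)-x_1.
$$
The only feasible point is $x^0=\mathbf 0$, so it is optimal. Suppose that it has a simple scalar certificate.

If all levels before the last are zero, then $Q_s=\mathbb R^2$. The derivative of $f_0+g_s$ with respect to $x_2$ at $\mathbf 0$ is $-1$, contrary to (6).

Otherwise, let $k<s$ be the first nonzero level. Then $g_k$ attains its minimum over $\mathbb R^2$ at $\mathbf 0$. Differentiating with respect to $x_1$ gives $\lambda(k,1)=\lambda(k,2)>0$. Both constraints have now been used, so all later multipliers vanish. Hence $Q_s=\{x:x_2=0\}$ and $g_s=0$. But $f_0$ is unbounded below on this line, again contrary to (6).

Thus *the necessity part of Criterion 3 in [9] is false.* If the first constraint may be used twice, then $g_0=f_1+f_2$ and $g_1=f_1$ form a certificate. The example does not contradict Criterion 4 of [9], which imposes the equations $f_1=0$ and $f_2=0$ separately.

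## 6. The number of multipliers in the lexicographic approach

We now show that allowing constraints to be reused repairs Criterion 3, and we determine the cost. The first step adapts the argument of [9, Proposition 1].

**Proposition 4.** *Let $Q$ be a polyhedron. Let $g=\sum_{i\in I}\lambda_if_i$, with $\lambda_i\ge0$ and $f_i$ as in (3), be nonnegative on $Q$. Then $Q'=\{x\in Q:g(x)=0\}$ is a polyhedron, and each $f_i$ with $\lambda_i>0$ agrees on $Q'$ with an affine function.*

**Proof.** The set $Q'$ is convex, and $g$ is constant on it. Hence, for $x,x'\in Q'$ and $\lambda_i>0$, the midpoint convexity inequality for $f_i$ is an equality:
$$
\|z_*(i,x)+z_*(i,x')\|=\|z_*(i,x)\|+\|z_*(i,x')\|.
$$
So there is a unit vector $\omega_i$ with $z_*(i,x)\in\mathbb R_+\omega_i$ for all $x\in Q'$. These inclusions define a polyhedron between $Q'$ and $Q$. On it, $f_i=\omega_i^\top z_*(i,x)-z_0(i,x)$ whenever $\lambda_i>0$, and $g=0$ is an affine equation. ∎

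We use two classical facts about finite convex functions [15, Theorems 21.1 and 28.2].

**(C1)** If finitely many such functions are nowhere simultaneously negative on a nonempty convex set, then some nontrivial nonnegative combination of them is nonnegative on that set.

**(C2)** If such a function attains its minimum subject to finitely many affine inequalities, then Lagrange multipliers exist.

**Theorem 4.** *A feasible point $x^0$ of* (**SOCP**) *is optimal if and only if it has a scalar certificate of size at most $\Lambda(m,n)$ with $s\le\min\{n,|I_a(x^0)|\}$.*

**Proof.** *Sufficiency* was shown in section 2.

*Necessity.* By convexity, deleting inactive constraints preserves optimality. By Lemma 1, we may therefore work with $m'\le\nu$ constraints, all active.

*Iteration # $k$ ($k\ge0$).* Let $J_k$ be the set of constraints used at levels $0,\dots,k-1$. We maintain the property that each of these levels uses a new constraint. By Proposition 4, $Q_k$ is a polyhedron on which the functions $f_i$, $i\in J_k$, are affine. It contains $x^0$.

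Consider the polyhedron
$$
Z=\{x\in Q_k:f_i(x)\le0,\ i\in J_k\}.
$$
Since $x^0$ is optimal, the functions $f_0-f_0(x^0)$ and $f_i$, $i\notin J_k$, are nowhere simultaneously negative on $Z$. By (C1), there are nonnegative numbers $\theta$ and $\lambda(k,i)$, $i\notin J_k$, not all zero, such that
$$
\varphi:=\theta\big(f_0-f_0(x^0)\big)+\sum_{i\notin J_k}\lambda(k,i)f_i\ge0\quad\text{on }Z.
$$
Since $\varphi(x^0)=0$, fact (C2) gives numbers $\lambda(k,i)\ge0$, $i\in J_k$, with
$$
\varphi+\sum_{i\in J_k}\lambda(k,i)f_i\ge0\quad\text{on }Q_k. \tag{18}
$$

The coefficient vectors of $g_0,\dots,g_{k-1}$ are linearly independent, because each uses a new constraint. These functions vanish on $Q_k$. Hence the restrictions of $f_i$, $i\in J_k$, to $Q_k$ span a space of dimension at most $|J_k|-k$. By Carathéodory's theorem, the sum in (18) can be chosen with at most $|J_k|-k$ nonzero coefficients.

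If $\theta>0$, divide the coefficients by $\theta$, put $s=k$ and stop. If $\theta=0$, level $k$ uses a new constraint, and we proceed to the next iteration.

*Counting.* The process stops with $s\le m'$. For $k<s$, we have $|J_{k+1}|\le m'-(s-1-k)$. So level $k$ has at most
$$
|J_{k+1}|-k\le m'-s+1
$$
nonzero entries. The last level has at most $m'-s$. The total is at most $m'+s(m'-s)\le\Lambda(m,n)$. ∎

**Theorem 5.** *For all $m,n\ge1$, there is a problem* (**SOCP**) *with $n$ variables, $m$ constraints, integer data and cones of dimension at most three, and an optimal solution of it, for which every scalar certificate has size at least $\Lambda(m,n)$. This remains true if the multipliers may have either sign.*

**Proof.** As before, it suffices to treat $m=n=\nu$. Write $\nu=r+\ell$ with $r\ge0$ and $\ell\ge1$. Let $x=(u,t)\in\mathbb R^r\times\mathbb R^\ell$, put $t_0=0$, and let $v_j=(1,j,\dots,j^{r-1})^\top$. Define
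$$
\begin{aligned}
f_i&=-u_i,&&1\le i\le r,\\
f_{r+j}&=h(t_j)-t_{j-1}+v_j^\top u,&&1\le j\le\ell,\\
f_0&=-t_\ell+v_{\ell+1}^\top u.
\end{aligned}
$$
These functions have the form (3), with $z(i,x)=(u_i,0)$ and $z(r+j,x)=(1+t_{j-1}-v_j^\top u,\ 1,\ t_j)$. The first $r+1$ constraints force $u=\mathbf 0$ and $t_1=0$, and the others then force $t=\mathbf 0$. So $x^0=\mathbf 0$ is optimal.

Let $\mathbf e_1,\dots,\mathbf e_r$ be the unit vectors of $\mathbb R^r$. Any $r$ of the vectors $\mathbf e_1,\dots,\mathbf e_r,v_1,\dots,v_{\ell+1}$ are linearly independent. Indeed, a nonzero vector orthogonal to $a$ of the $v_j$ and to $r-a$ of the $\mathbf e_i$ would give a nonzero polynomial with at most $a$ terms and $a$ distinct positive roots. Descartes' rule of signs excludes this.

Fix a certificate. We show by induction that
$$
Q_k=\{(u,t):t_1=\dots=t_{j_k}=0\},\qquad j_0=0,\quad j_{k+1}\in\{j_k,j_k+1\}.
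$$
For $k<s$, the function $g_k$ attains its minimum over the subspace $Q_k$ at $\mathbf 0$. Differentiating with respect to $t_j$, $j_k<j<\ell$, gives $\lambda(k,r+j+1)=0$. Differentiating with respect to $u$ gives
$$
\sum_{j=1}^{\ell}\lambda(k,r+j)v_j-\sum_{i=1}^r\lambda(k,i)\mathbf e_i=\mathbf 0. \tag{19}
$$
Therefore $g_k=\lambda(k,r+j_k+1)\,h(t_{j_k+1})$ on $Q_k$ if $j_k<\ell$, and $g_k=0$ on $Q_k$ otherwise. This proves the induction step.

We must have $j_s=\ell$, because the derivative of $f_0+g_s$ with respect to $t_\ell$ at $\mathbf 0$ is $-1$. Hence at least $\ell$ levels before the last are nonzero. At each of them, (19) is a nontrivial linear relation, so it has at least $r+1$ nonzero coefficients.

At the last level, the left side of (19) equals $-v_{\ell+1}$, which requires at least $r$ nonzero coefficients. The size is thus at least $\ell(r+1)+r=\nu+r\ell$. Taking $r=\lfloor\nu/2\rfloor$ gives $\Lambda(m,n)$. The signs of the multipliers were not used. ∎

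**Remark 1.** Take $\nu\ge2$ and $r=1$ in this construction, so that every $v_j$ equals $1$. For nonnegative multipliers, the same relations force $\lambda(k,1)>0$ at every nonzero level and at the last level. Thus a single constraint may have to be used $\nu$ times.

One might instead try to keep Criterion 3 unchanged and describe the problems for which it holds. Unless P = NP, no such description can be tested in polynomial time.

**Theorem 6.** *It is NP-hard to decide whether a given optimal solution of* (**SOCP**) *satisfies the conditions of Criterion 3. This holds even if all data lie in $\{0,\pm1\}$ and all constraints but one are linear.*

**Proof.** Given a directed graph and distinct vertices $a_1,b_1,a_2,b_2$, it is NP-complete to decide whether there are arc-disjoint directed paths from $a_1$ to $b_1$ and from $a_2$ to $b_2$. This is the theorem of [16], transferred from vertex-disjoint paths by splitting vertices. We may assume that each of the two paths exists separately.

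Introduce a variable $u_v$ for each vertex $v$ and one further variable $t$. Put
$$
f_{(v,v')}=u_{v'}-u_v\quad\text{for each arc }(v,v'),
$$
$$
f_*=h(t)+u_{a_1}-u_{b_1},\qquad f_0=-t+u_{a_2}-u_{b_2}.
$$
For paths $P_1$ from $a_1$ to $b_1$ and $P_2$ from $a_2$ to $b_2$, take
$$
g_0=f_*+\sum_{\sigma\in P_1}f_\sigma=h(t),\qquad g_1=\sum_{\sigma\in P_2}f_\sigma.
$$
Then $f_0+g_1=-t$ vanishes on $Q_1=\{t=0\}$. This is a scalar certificate, so $\mathbf 0$ is optimal. If the paths are arc-disjoint, the certificate is simple and the conditions of Criterion 3 hold with $s=1$.

Conversely, take a simple certificate. A linear function that is nonnegative on a subspace vanishes there. Hence $Q_k$ is the whole space up to and including the level that uses $f_*$. Such a level $k$ exists and satisfies $k<s$, since the derivative of $f_0+g_s$ with respect to $t$ at $\mathbf 0$ is $-1$.

The gradient of $g_k$ with respect to $u$ vanishes. This says that the arc multipliers at level $k$ form a nonnegative flow of positive value from $a_1$ to $b_1$. It also gives $Q_{k+1}=\dots=Q_s=\{t=0\}$. The gradient of $f_0+g_s$ with respect to $u$ must then vanish too, so the multipliers at level $s$ form a unit flow from $a_2$ to $b_2$.

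The two flows have disjoint supports, and each support contains a directed path between its terminals. ∎

## 7. Conclusions

For SOCP with $n$ variables and $m$ constraints, Criterion 2 of [9] can always be satisfied at an optimal solution with $\Pi(m,n)$ nonzero vectors or fewer, and this bound cannot be lowered for any $m$ and $n$. Criterion 3 is not necessary for optimality as stated there. Its corrected form needs $\Lambda(m,n)$ nonzero scalars in the worst case. In both criteria, the absence of a CQ raises the worst-case number of multipliers from linear to quadratic in $\min\{m,n\}$.

These bounds concern the certificates defined above. They do not apply to Criterion 1 of [9], which takes the immobile indices as known, or to Criterion 4, which places additional equations in the sets $Q_k$. The exact worst case under the facial reduction condition (17) remains to be determined for $n>m+1$.

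## References

[1] Alizadeh, F., & Goldfarb, D. (2003). Second-order cone programming. *Mathematical Programming*, 95, 3–51.

[2] Borwein, J. M., & Wolkowicz, H. (1981). Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83, 495–530.

[3] Ramana, M. V. (1997). An exact duality theory for semidefinite programming and its complexity implications. *Mathematical Programming*, 77, 129–162.

[4] Pataki, G. (2013). Strong duality in conic linear programming: facial reduction and extended duals. In: *Computational and Analytical Mathematics*. Springer. arXiv:1301.7717.

[5] Liu, M., & Pataki, G. (2018). Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Mathematical Programming*, 167, 435–480.

[6] Hu, H. (2026). An exact dual for second-order cone programming using only Lorentz-cone constraints. arXiv:2609.06757.

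[7] Martínez-Legaz, J. E. (1988). Lexicographical order and duality in multiobjective programming. *European Journal of Operational Research*, 33, 342–348.

[8] Gorokhovik, V. V. (2021). Step-affine functions, halfspaces, and separation of convex sets with applications to convex optimization problems. *Proceedings of the Steklov Institute of Mathematics*, 313(1), S83–S99.

[9] Kostyukova, O., & Tchemisova, T. (2024). Exploring constraint qualification-free optimality conditions for linear second-order cone programming. *An International Journal of Optimization and Control: Theories & Applications*, 14(3), 168–182.

[10] Lourenço, B. F., Muramatsu, M., & Tsuchiya, T. (2018). Facial reduction and partial polyhedrality. *SIAM Journal on Optimization*, 28(3), 2304–2326.

[11] Tunçel, L. (2010). *Polyhedral and Semidefinite Programming Methods in Combinatorial Optimization*. American Mathematical Society.

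[12] Levin, V. L. (1969). Application of E. Helly's theorem to convex programming, problems of best approximation and related questions. *Mathematics of the USSR-Sbornik*, 8, 235–247.

[13] Luo, Z.-Q., Sturm, J. F., & Zhang, S. (1997). *Duality results for conic convex programming*. Technical report, Econometric Institute, Erasmus University Rotterdam.

[14] Lovász, L., & Plummer, M. D. (1986). *Matching Theory*. North-Holland.

[15] Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

[16] Fortune, S., Hopcroft, J., & Wyllie, J. (1980). The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10, 111–121.
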